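# Sharp Order Barrier for Sparse Interpolation RBF Networks with Equally Spaced Nodes in Five or More Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the accuracy of interpolation radial basis function (RBF) networks on equally spaced nodes whose interpolation matrices are exactly sparse and uniformly positive definite. Such networks are trained by simple iteration in linear time. The neurons share one continuous, rapidly decreasing radial function, scaled with the grid step, and the Mahalanobis norm is arbitrary. Errors are measured away from the boundary. In dimension $n\ge5$, we prove that the order of convergence is at most four. Up to scaling and change of lattice basis, only finitely many norms in each such dimension allow convergence at all, and order three is possible exactly when the norm defines an even unimodular lattice. Order four is attained in dimensions 8 and 24 by explicit functions whose interpolation matrix is the identity, so that no training is needed. Convergent networks without training are constructed in every dimension other than $12,20,28,\dots$. On the square grid in the plane, sparse networks reach every order.**

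***Index Terms*— Approximation order, equally spaced nodes, Fourier uniqueness, Mahalanobis norm, radial basis functions, sparse matrices.**

## I. Introduction

An interpolation network should be cheap to train and accurate between its nodes. On a grid, B-splines meet both requirements: their interpolation matrices are sparse and well conditioned, and they reach any order of convergence. We ask how far a radial function can do the same.

Huan, Hien, and Tue proposed a two-phase algorithm which computes Gaussian widths and then finds the output weights by simple iteration [2]. For equally spaced nodes, they removed the first phase by choosing a suitable Mahalanobis norm [1]. The matrix remains full, and the error does not tend to zero under refinement, because Gaussians scaled with the step saturate [5]. Their work suggests a further question. Can the norm and the radial function be chosen so that the matrix is sparse, or so that the second phase disappears too, while the error tends to zero at a high rate?

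The usual functions do not achieve this. Polyharmonic splines and multiquadrics converge on grids [4], but their matrices are full. Compactly supported radial functions give sparse matrices, but Wu [6] showed that in several variables they fail the convergence conditions of Strang and Fix [3]. Sparsity, however, only requires zeros at the distances that occur between nodes. The problem is therefore one of prescribing zeros of a radial function and of its Fourier transform.

The closest results come from harmonic analysis. Ramanujan's function $\sin(\pi r^2)/(r\sinh\pi r)$, whose one-dimensional form appears in [8], can be read as a first-order network on $\mathbb Z^3$ that needs no training. The sphere packing functions of [9] and [10] can be read as second-order networks of this kind on the $E_8$ and Leech lattices. Kulikov, Nazarov, and Sodin [12] found the critical spacing for simple zeros of a function of one variable and of its transform. Lengths of lattice vectors also govern the Steinhaus tiling problem [7], and their density was studied in [13].

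Our main result is that, for $n\ge5$ and every Mahalanobis norm, a sparse and stable network of the kind defined in Section II has order at most four. This bound is attained in dimensions 8 and 24. We also determine, for $n\ge5$, all norms that allow order three.

The paper is organized as follows. Section II describes the networks. Section III proves the barrier and the existence of sparse networks. Section IV constructs networks that need no training. Section V gives conclusions and open cases.

## II. Interpolation RBF Networks with Equally Spaced Nodes

### A. Mahalanobis Norms and Lattices

Let the nodes be $Hi$, $i\in\mathbb Z^n$, where $H$ is the diagonal matrix of steps. All steps are fixed multiples of one parameter $h$. Write the matrix of the Mahalanobis norm as $H^{-1}BH^{-1}$, with $B$ fixed and positive definite. The choice in [1] is $B=I$.

A linear change of variables turns the nodes into $hL$, where $L$ is a lattice with Gram matrix $B$. With zero bias, the network becomes

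$$I_hf(x)=\sum_{\lambda\in L}w_\lambda\,\varphi(x/h-\lambda),\qquad I_hf=f\ \text{ on } hL. \tag{1}$$

Throughout, an *RBF* is a real continuous radial function $\varphi$ on $\mathbb R^n$ that decreases faster than every power of $|x|$ and does not depend on $h$. Its symbol is

$$a(\xi)=\sum_{\lambda\in L}\varphi(\lambda)e^{-2\pi i\lambda\cdot\xi}.$$

We call $\varphi$

- *stable* if $a>0$ everywhere;
- *sparse* if $\varphi(\lambda)=0$ for all but finitely many $\lambda\in L$;
- *cardinal* if $\varphi(0)=1$ and $\varphi=0$ on $L\setminus\{0\}$.

We write $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$ and denote the dual lattice by $L^*$. Radial functions are also regarded as functions of

$$t=Q(x)=|x|^2/2.$$

A lattice is *even unimodular* if $Q(L)\subset\mathbb Z$ and $L=L^*$. Such lattices exist exactly when $8\mid n$.

### B. Training by Simple Iteration

Let $\varphi$ be sparse and stable, and multiply it by a constant so that $\min a+\max a=2$. On any subset of $L$, put $\Phi=(\varphi(\lambda-\lambda'))$ and $\Psi=I-\Phi$. Then $\|\Psi\|_2\le q:=1-\min a<1$. For a data vector $Z$, the iteration

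$$W\leftarrow\Psi W+Z \tag{2}$$

therefore converges at a rate independent of the number of nodes.

The matrix $\Psi^j$ couples only nodes that are $O(j)$ steps apart, so $\|\Psi^j\|_\infty\le Cj^{n/2}q^j$ for $j\ge1$. Hence, for bounded $f$ and at a fixed distance from the boundary, the network trained on a box differs from (1) by less than any power of $h$. We can thus work on the whole lattice.

### C. Order of Convergence

A stable RBF *has order* $k\ge1$ if $\|f-I_hf\|_\infty=O(h^k)$ for every $f$ with bounded continuous derivatives of orders $0,\dots,k$. The following form of the Strang–Fix conditions is standard.

**Lemma 1:** A stable RBF has order $k$ if and only if $\hat\varphi$ has a zero of multiplicity at least $k$ at every positive $t\in Q(L^*)$. Convergence for $f=1$ already implies order one.

*Proof:* For $f=e^{2\pi i\xi\cdot x}$, the function $I_hf/f$ is $hL$-periodic. Its Fourier coefficients are $\hat\varphi(\mu+h\xi)/(a(h\xi)\sqrt{\det B})$, $\mu\in L^*$. Taking $\xi=\mu$ proves necessity. Taking $\xi=0$ shows that convergence for $f=1$ implies the condition with $k=1$.

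Conversely, define $\Lambda$ by $\hat\Lambda=\hat\varphi/a$. It equals $1$ at the origin and $0$ elsewhere on $L$. For $|\alpha|<k$, the periodic function $\sum_\lambda(\lambda-x)^\alpha\Lambda(x-\lambda)$ has no nonconstant Fourier terms, so it equals its value $\delta_{\alpha0}$ at $x=0$. Now apply Taylor's formula in $I_hf(x)=\sum f(h\lambda)\Lambda(x/h-\lambda)$. ∎

## III. Sparse Networks and the Order Barrier

Suppose that $Q(L)$ and $Q(L^*)$ have $d$ and $d^*$ points per unit length. A sparse RBF of order $k$ then has zeros of density $d$, and its transform has zeros of density $kd^*$. We show that the critical value of $kdd^*$ is four.

The plan of Sections III-A and III-B follows [12]. The spacing hypotheses used there are replaced by density hypotheses, since our zeros are multiple and unevenly spaced.

### A. Zeros Above the Critical Density

Zeros of smooth functions are counted with multiplicity. The first lemma uses Beurling's compactness argument [14].

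**Lemma 2:** Let $K/\ell>2b>0$, with $K$ an integer. Let $g$ be entire of exponential type at most $2\pi b$, real and bounded on $\mathbb R$, and let $e$ be real and smooth. If $g+e$ has at least $K$ zeros in every interval $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$, then

$$\|g\|_\infty\le C(K,\ell,b)\,\|e\|_{C^{2K}(\mathbb R)}.$$

*Proof:* Otherwise there are pairs with $\|g_i\|_\infty=1$ and $\|e_i\|_{C^{2K}}\to0$. After translation by multiples of $\ell$, each $|g_i|$ exceeds $1/2$ somewhere in $[0,\ell]$. Since $|g_i(z)|\le e^{2\pi b|\operatorname{Im}z|}$, a subsequence converges locally uniformly to some $g\ne0$ with the same bound.

Select $K$ zeros of $g_i+e_i$ in each interval. Along a further subsequence they all converge, and at most $2K$ share a limit. By Rolle's theorem, $g$ vanishes at the limits with the accumulated multiplicities. It therefore has at least $2Kr/\ell-O(1)$ zeros in $[-r,r]$. Jensen's formula gives $2K/\ell\le4b$, a contradiction. ∎

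**Proposition 3:** Let $\varphi$ be an RBF. In the variable $t$, suppose that every sufficiently remote interval $[\tau,\tau+\ell)$ contains $K$ distinct zeros of $\varphi$. Suppose also that every sufficiently remote interval $[\tau,\tau+\ell^*)$ contains $K^*$ zeros of $\hat\varphi$. Put $d=K/\ell$ and $d^*=K^*/\ell^*$. If $dd^*>4$, then $\varphi=0$.

*Proof:* Write $M_p(f)=\int|x|^{2p}|f|^2dx$.

*Step 1: A moment inequality.* Let $f$ be real and radial, with all $M_p(\hat f)$ finite and with $K$ zeros in every remote $t$-interval of length $\ell$. Fix $0<b<d/2$. We claim that, for large $p$,

$$M_p(f)\le Cb^{-2p}M_p(\hat f)+C^p\,p!, \tag{3}$$

where $C$ does not depend on $p$.

Choose $\eta>0$ with $2(b+\eta)<(1-\eta)d$. For large $R$, write $f=f_0+f_1$, where $\hat f_0$ is the restriction of $\hat f$ to $|\xi|\le bR$. Let $u,u_0,u_1$ be the restrictions of $f,f_0,f_1$ to a coordinate axis. Then $u_0$ has type at most $2\pi bR$ and is bounded by $\|\hat f\|_1$.

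With $\operatorname{sinc}y=(\sin y)/y$, put

$$V(y)=\operatorname{sinc}(\eta y)\operatorname{sinc}(\eta y/m)^m,\qquad m=\lfloor\eta^2R^2/8\rfloor.$$

This function has type at most $2\eta$. Its derivatives of any fixed order are $O(1/(1+|y|))$ uniformly in $R$, and they are $O(e^{-cR^2})$ for $|y|\ge\eta R^2/4$. Take a real $\zeta\in C_c^\infty(-\eta/2,\eta/2)$ equal to $1$ on $[-\eta/4,\eta/4]$. For $s\in[R,2R]$, define

$$g(y)=u_0(s+y/R)V(y),\qquad v(y)=u(s+y/R)V(y)\zeta(y/R^2).$$

On $|y|\le\eta R^2$, the variable $t=(s+y/R)^2/2$ satisfies $dt/dy\ge1-\eta$. For $|y|\ge\eta R^2/2$, the function $v$ vanishes. Hence $v$ has $K$ zeros in every half-open interval of length $\ell/(1-\eta)$.

Apply Lemma 2, with $b+\eta$ in place of $b$, to $e=v-g=u_1V\zeta+u_0V(\zeta-1)$. Estimate the first term by Sobolev's inequality and the second by Bernstein's inequality. With $J=2K+1$, we get

$$|u_0(s)|^2\le C\sum_{i\le J}R^{-2i}\int_{|y|\le\eta R^2}\frac{|u_1^{(i)}(s+y/R)|^2}{1+y^2}\,dy+Ce^{-cR^2}.$$

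Multiply by $s^{n-1}$, integrate over $[R,2R]$, and use Plancherel's theorem for $f_1$. This gives

$$\int_{R\le|x|\le2R}|f|^2\le C\int_{|\xi|>bR}(|\xi|/R)^{2J}|\hat f|^2+Ce^{-cR^2}.$$

After enlarging $C$, this holds for all $R>0$. Multiplying by $R^{2p-1}$, with $p\ge2J$, and integrating in $R$ proves (3).

*Step 2: Gaussian decay.* Choose $b<d/2$ and $b^*<d^*/2$ with $bb^*>1$. Applied to $f=\hat\varphi$, Step 1 shows that all $M_p(\hat\varphi)$ are finite. Thus $\varphi$ is a Schwartz function, and Step 1 also applies to $f=\varphi$.

Since $C^2(bb^*)^{-2p}<1/2$ for large $p$, the two inequalities give $M_p(\varphi)+M_p(\hat\varphi)\le C_1^p\,p!$. Therefore $e^{c|x|^2}\varphi$ and $e^{c|x|^2}\hat\varphi$ are square integrable for some $c>0$. Both $\varphi$ and $\hat\varphi$ are Lipschitz, so they also have pointwise Gaussian decay.

*Step 3: Counting zeros.* It follows that $\varphi$ and $\hat\varphi$ are entire functions of $t$ of exponential type. Suppose that they are nonzero. Let $\mathcal H$ and $\mathcal H^*$ be their indicator functions, which are even. Write $\mathcal H(0)=-2\pi\alpha$ and $\mathcal H^*(0)=-2\pi\beta$, where $0<\alpha,\beta<\infty$.

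Fourier inversion bounds $\varphi$ at the complex radius $z$ by $C_\epsilon\exp(\pi(\operatorname{Im}z)^2/(\beta-\epsilon))$. Since $t=z^2/2$,

$$\mathcal H(\theta)\le\pi(1-\cos\theta)/\beta.$$

Select $K$ zeros $t_j$ from each of the remote consecutive intervals of length $\ell$. The product $\prod(1-t^2/t_j^2)$ has completely regular growth, with indicator $\pi d|\sin\theta|$. The quotient of $\varphi$ by this product has exponential type in the right half-plane, with indicator $\mathcal H(\theta)-\pi d|\sin\theta|$ [15]. Trigonometric convexity of that indicator gives

$$\mathcal H(\theta)\ge-2\pi\alpha\cos\theta+\pi d\sin\theta,\qquad 0<\theta<\pi/2.$$

Combining these two bounds with their counterparts for $\hat\varphi$, we obtain

$$dd^*\le\frac{\bigl(1-(1-2\alpha\beta)\cos\theta\bigr)^2}{\alpha\beta\sin^2\theta}.$$

If $\alpha\beta<1/2$, the choice $\cos\theta=1-2\alpha\beta$ gives $dd^*\le4(1-\alpha\beta)$. Otherwise, letting $\theta\to\pi/2$ gives $dd^*\le2$. Both contradict $dd^*>4$. ∎

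### B. Zeros Below the Critical Density

By a *periodic set* we mean a finite union of arithmetic progressions with a common difference. Let $X_k$ be the space of real radial Schwartz functions satisfying the zero condition of Lemma 1.

**Proposition 4:** Let $n\ge2$. Suppose that $Q(L)$ and $Q(L^*)$ lie in periodic sets of densities $d$ and $d^*$, with $kdd^*<4$. Then the sparse functions are dense in $X_k$ for the Schwartz topology.

*Proof:* Give the points of the first periodic set multiplicity one and those of the second multiplicity $k$. After dilating $L$, both multisets have density less than $2b$ for some $b<1$. We first prescribe data only at their points $\tau\ge1$.

*Step 1: Interpolation on one side.* Fix either multiset. For each of its points $\tau$, and each $i$ below the multiplicity, there is a real Schwartz function $\omega_{\tau,i}(t)$ with spectrum in $[-b,b]$ whose $i$th derivative at $\tau$ is $1$ and whose other Hermite data on the multiset vanish.

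To construct it, take the finite product of sines having exactly the given zeros and divide out the zero at $\tau$. Then multiply by a Schwartz function of small bandwidth that is nonzero at $\tau$, and by a polynomial that adjusts the derivatives there. Up to translation, finitely many functions suffice.

For rapidly decreasing data $y$, put

$$G=\sum y_{\tau,i}\,\omega_{\tau,i},\qquad \mathcal Jy=G\circ Q,\qquad \|y\|_p^2=\sum\tau^{2\sigma}|y_{\tau,i}|^2,$$

where $\sigma=p+(n-2)/4$ and $p\ge k$ is an integer. Below, $C$ is independent of $p$ and $j$. We have

$$\|t^\sigma G^{(j)}\|_{L^2(0,\infty)}\le C(2\pi b)^j\|y\|_p+C_{p,j}\|y\|_{p-1}. \tag{4}$$

Indeed, replacing $t^\sigma$ by $\tau^\sigma$ in each summand gives the first term, by Bernstein's inequality. The error gives the second term, by Schur's test and the bound $|t^\sigma-\tau^\sigma|\le C_p\tau^{\sigma-1}(1+|t-\tau|)^\sigma$.

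*Step 2: The effect on the other side.* Let $Eg$ denote the Hermite data of a radial function $g$ on the other multiset. Sobolev's inequality on the intervals $[\tau,\tau+1]$, together with $\partial_t=r^{-1}\partial_r$, gives

$$\|Eg\|_p\le C2^{-p}\sum_{|\alpha|\le k}\bigl\||\xi|^{2p-|\alpha|}\partial^\alpha g\bigr\|_{L^2(\mathbb R^n)}.$$

Take $g=\widehat{\mathcal Jy}$ and $m=2p-|\alpha|$. The norm in the sum equals $(2\pi)^{|\alpha|-m}\|\nabla^m(x^\alpha\mathcal Jy)\|_2$.

The tensor $\nabla^m(x^\alpha\mathcal Jy)$ has the leading term $x^\alpha x^{\otimes m}G^{(m)}(t)$, of size at most $2^pt^p|G^{(m)}(t)|$. Its other terms are derivatives of $G$ times polynomials in $x$ of degree at most $2p-2$. Thus (4) yields

$$\|E\widehat{\mathcal Jy}\|_p\le Cb^{2p}\|y\|_p+C_p\|y\|_{p-1}. \tag{5}$$

*Step 3: Interpolation on both sides.* Given data $(y,y^*)$ on the two multisets, form $f=\mathcal Jy+\widehat{\mathcal J^*y^*}$, where $\mathcal J^*$ is the operator of Step 1 for the second multiset. The data of $(f,\hat f)$ are $(I+\mathcal K)(y,y^*)$, and $\mathcal K$ satisfies (5).

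For every large $p$, the operator $\mathcal K$ has norm less than one on data supported far enough out. It is therefore a strict contraction plus an operator of finite rank. So $I+\mathcal K$ is Fredholm of index zero on the space with norm $\|\cdot\|_p$.

As $p$ increases, its kernel can only shrink and the annihilator of its range can only grow. Their dimensions are equal, so both are independent of large $p$. Rapidly decreasing data satisfying finitely many linear conditions thus have a preimage for every large $p$. Two such preimages differ by an element of the common kernel, so they are rapidly decreasing. Hence the data of radial Schwartz functions have finite codimension among all rapidly decreasing data.

*Step 4: Approximation.* Discarding data, or adding finitely many, preserves finite codimension. So restriction to $Q(L)$ maps $X_k$ onto a subspace $Y$ of finite codimension in the rapidly decreasing sequences. By the open mapping theorem for Fréchet spaces, $Y$ is closed and the map onto $Y$ is open.

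Finitely supported sequences are dense in the whole sequence space, and hence in every closed subspace of finite codimension. Their preimage is therefore dense in $X_k$. ∎

### C. Density of the Lengths of a Lattice

We use two published results on positive definite quadratic forms in $n\ge5$ variables.

1. If the form is not a multiple of a rational form, the gaps between its consecutive values at integer points tend to zero (Götze [16]).
2. An integer-valued form represents every sufficiently large integer that it represents over all the rings $\mathbb Z_p$ (Tartakovsky's theorem; see [17]).

If $B$ is a multiple of a rational matrix, scale $L$ so that $Q(L)$ generates $\mathbb Z$. Then $Q(L^*)$ generates $\nu^{-1}\mathbb Z$ for an integer $\nu$, which we call the *level*. The level is one exactly when $L$ is even unimodular.

**Lemma 5:** For such a lattice with $n\ge5$, the sets $Q(L)$ and $Q(L^*)$ are eventually periodic. The product $D$ of their densities equals $1$ if $\nu=1$, is at least $3/2$ if $\nu>1$, and exceeds $4$ if $\nu>16$.

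*Proof:* The forms $Q$ on $L$ and $\nu Q$ on $L^*$ are primitive and integer-valued, with Gram matrices $B$ and $\nu B^{-1}$. They are isotropic over every $\mathbb Q_p$, so their value sets over $\mathbb Z_p$ are compact and open. For almost all $p$ these sets equal $\mathbb Z_p$. Let $\mu_p$ and $\mu_p^*$ be their Haar measures. Tartakovsky's theorem gives eventual periodicity and

$$D=\nu\prod_p\mu_p\mu_p^*.$$

Fix $p$, and let $p^s$ be its exact power in $\nu$. Let $e_1\le\dots\le e_n$ be the exponents of the elementary divisors of $B$ over $\mathbb Z_p$, and put $m=e_3$. The corresponding number for $\nu B^{-1}$ is $m^*=s-e_{n-2}$. Since $n\ge5$, we have $m+m^*\le s$.

We claim that $1/\mu_p\le\alpha_p(m)$, where $\alpha_p(0)=1$ and, for $m\ge1$,

$$\alpha_2(m)=m+\frac13,\qquad \alpha_p(m)=1+\Bigl(1-\frac1p\Bigr)m+\frac1{p(p+1)}\quad(p\text{ odd}).$$

If $m=0$, the form modulo $p$ has a nondegenerate part of rank at least three. That part is isotropic, and Hensel's lemma gives $\mu_p=1$.

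Otherwise, let $\Gamma(u)$ be the mean of $e^{2\pi iuQ}$ over $L\otimes\mathbb Z_p$, for $u\in\mathbb Q_p/\mathbb Z_p$. The Cauchy–Schwarz inequality and Parseval's identity give $1/\mu_p\le\sum_u|\Gamma(u)|^2$. There are $p^j(1-1/p)$ elements $u$ of order $p^j$. For these, squaring the Gauss sum gives

$$|\Gamma(u)|^2\le p^{-N_j},\qquad N_j=\sum_i(j-e_i)_+.$$

- For odd $p$, we have $e_1=0$ and $N_j\ge j+2(j-m)_+$. Summation gives $\alpha_p(m)$.
- If $p=2$ and $e_1=0$, then $e_2=0$, because $B$ is alternating modulo 2. Thus $N_j\ge2j+(j-m)_+$. The sum is at most $4/3$ for $m=1$, and at most $3/2$ for every $m$.
- If $p=2$ and $e_1>0$, then $e_1=1$ and $Q$ is a nonzero linear form modulo 2. Thus $\Gamma(1/2)=0$ and $N_j\ge j-1+2(j-m)_+$. The sum is at most $m+1/3$.

This proves the claim. Consequently $p^s\mu_p\mu_p^*$ equals $1$ if $s=0$, and is otherwise at least

$$\min_{m+m^*\le s}\frac{p^s}{\alpha_p(m)\alpha_p(m^*)}.$$

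This minimum exceeds four except in the following cases.

| $p^s$ | 2 | 4 | 8 | 16 | 3 | 9 | 5 | 7 |
|---|---|---|---|---|---|---|---|---|
| Minimum | 3/2 | 12/7 | 12/5 | 144/49 | 12/7 | 144/49 | 30/11 | 56/15 |

Every entry is at least $3/2$. A product of entries for two or more different primes is at most four only for $\nu=6$ and $\nu=12$. ∎

### D. The Barrier

**Theorem 6:** Let $n\ge5$, and let $L$ be any lattice in $\mathbb R^n$.

1. No sparse stable RBF has order five.
2. A sparse stable RBF of order three exists if and only if $L$ is a multiple of an even unimodular lattice.
3. If a sparse stable RBF gives convergence even for $f=1$, then $B$ is a multiple of a rational matrix and the level is at most 16. In each dimension this leaves finitely many lattices up to similarity.

*Proof:* Let $\varphi$ be sparse and stable, of order $k\ge1$. If $B$ is not a multiple of a rational matrix, neither is $B^{-1}$. By Götze's theorem, Proposition 3 then applies with arbitrarily large densities. It gives $\varphi=0$, contrary to stability.

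In the rational case, Lemma 1 and Proposition 3 give

$$kD\le4. \tag{6}$$

Lemma 5 now shows that $k\le4$, that $\nu\le16$, and that $k\ge3$ forces $\nu=1$. Since $\nu B^{-1}$ is integral, $\det B\le16^n$. There are only finitely many integral lattices of given dimension and bounded determinant.

It remains to construct order three on an even unimodular lattice. If $Q(\xi+\mu)\in\mathbb Z$ for all $\mu\in L$, then $\xi\cdot\mu\in\mathbb Z$ for all $\mu$, so $\xi\in L$. Hence every coset of $L$ contains a point at which $Q$ is not a positive integer. For $L$ itself, this point is the origin.

By compactness of $\mathbb R^n/L$, there is a smooth, compactly supported radial function $\hat\varphi_0\ge0$ that vanishes near all positive integers $t$ and is positive somewhere on every coset. Then $\varphi_0\in X_3$, and its symbol $\sum_\mu\hat\varphi_0(\xi+\mu)$ is positive. Stability is an open condition in the Schwartz topology. Proposition 4, with $d=d^*=1$ and $k=3$, completes the proof. ∎

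The same tools settle the norm of [1] in the two dimensions tested there.

**Theorem 7:** On $\mathbb Z^2$ there are sparse stable RBFs of every order. On $\mathbb Z^3$ the highest order of a sparse stable RBF is one. In both cases the RBFs can be chosen with

$$\varphi(0)=1,\qquad\sum_{\lambda\ne0}|\varphi(\lambda)|<1, \tag{7}$$

which is the contraction condition of [1].

*Proof:* Let $\hat g$ be a smooth real radial approximation to the indicator of the ball $|\xi|<1/2$, supported inside that ball. Then $\varphi_0=g^2$ is nonnegative and belongs to every $X_k$. Poisson summation gives

$$\frac{\sum_\lambda\varphi_0(\lambda)}{\varphi_0(0)}=\frac{\int\hat g^2}{(\int\hat g)^2}.$$

This ratio can be made close to $4/\pi$ for $n=2$, and close to $6/\pi$ for $n=3$. Both are less than two. So (7) holds, after normalization, for $\varphi_0$ and all nearby functions.

A sum of two squares cannot be divisible exactly once by a prime $p\equiv3\pmod4$. Since $\sum1/p$ diverges over these primes, $Q(\mathbb Z^2)$ lies in periodic sets of arbitrarily small density. Proposition 4 therefore applies for every $k$.

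A sum of three squares is not $7$ modulo $8$, so Proposition 4 applies to $\mathbb Z^3$ with $k=1$ and $d=d^*=7/4$. On the other hand, every positive integer congruent to $1,2,3,5$ or $6$ modulo $8$ is a sum of three squares, and so is four times such an integer. Thus $Q(\mathbb Z^3)$ contains the positive part of a periodic set of density $25/16$. Since $2(25/16)^2>4$, Proposition 3 excludes order two. ∎

## IV. Networks That Need No Training

For a cardinal RBF we have $\Phi=I$, and the weights are the data. We construct such functions from the Gaussians $e_z=e^{2\pi izt}$, $\operatorname{Im}z>0$, whose transforms are

$$\hat e_z=(z/i)^{-n/2}e_{-1/z}. \tag{8}$$

As usual, $D_n$ is the lattice of integer vectors with even coordinate sum. Its dual is $\mathbb Z^n\cup(\mathbb Z+\frac12)^n$.

### A. Orders One and Two

Let $S$ be the Fourier transform and $T$ multiplication by $e^{2\pi it}$. Put $\gamma=e^{\pi in/4}$. On superpositions of Gaussians, (8) gives the classical relations

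$$S^2=1,\qquad STS=\gamma T^{-1}ST^{-1},\qquad ST^{-1}S=\gamma^{-1}TST. \tag{9}$$

We apply them to

$$b=\int_{-1}^1(1-|s|)\,e_{i+s}\,ds=e^{-2\pi t}\Bigl(\frac{\sin\pi t}{\pi t}\Bigr)^2.$$

This function equals $1$ at the origin and has double zeros at the positive integers.

**Theorem 8:** Every even unimodular lattice has a cardinal RBF of order two. If $4\nmid n$, then $D_n$ has a cardinal RBF of order one.

*Proof:* Write $\equiv$ for equality at all integers $t\ge0$. Under this relation, a power of $T$ on the far left of a product can be deleted.

If $8\mid n$, then $\gamma=1$. Define

$$\hat\varphi=b+2\sin^2(\pi t)\,(\hat b-b)=b-\tfrac12P(S-1)b,\qquad P=T-2+T^{-1}.$$

This has double zeros at the positive integers. By (9), $SPS\equiv SP+2S-2$. Hence $\varphi=Sb-\frac12(SPS-SP)b\equiv b$, so $\varphi$ is cardinal.

If $4\nmid n$, put

$$P=(T^2-1)(T-\gamma),\qquad R=T^{-1}(T+1)(T^2-\gamma^2),$$

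and define

$$\hat\varphi=T^{-1}PSTb-\gamma T^{-2}PSb-Rb.$$

On $D_n^*$, the multiplier $T$ takes the values $1$, $-1$ and $\gamma$. The factor $P$ vanishes at all three and $R$ at the last two. The function $b$ vanishes wherever $T=1$ and $t>0$. So $\hat\varphi=0$ on $D_n^*\setminus\{0\}$.

Using (9) and $ST^2S=(STS)^2$, we find

$$ST^{-1}PST\equiv\gamma^2ST^{-2}S-\gamma^2S-1+ST^2,$$

$$\gamma ST^{-2}PS\equiv\gamma^2ST^{-2}S+\gamma^2ST^{-1}-\gamma^2-ST.$$

The difference of the right sides is $SR+\gamma^2-1$. Hence $\varphi\equiv(\gamma^2-1)b$. Since $\gamma^2\ne1$ and $Q(D_n)\subset\mathbb Z$, the real part of $\varphi/(\gamma^2-1)$ is the required function. ∎

### B. Attaining Order Four

Equality in (6) lies outside the range of Proposition 4. We reach it by Viazovska's contour method [9]–[11], using five translates of the integrand in place of three.

Let $w=n/2$ be even. The group $PSL_2(\mathbb Z)$ acts on functions of $z=x+iy$, $y>0$, by

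$$(\psi|T)(z)=\psi(z+1),\qquad(\psi|S)(z)=z^{w-2}\psi(-1/z).$$

For a real number $\kappa$, put

$$P(T)=\sum_{j=-2}^2c_jT^j=T^2+T^{-2}-\kappa(T+T^{-1})+2\kappa-2.$$

**Lemma 9:** Let $\chi$ be holomorphic, with $\chi|T=-\chi$ and $\chi=O(e^{-\pi y})$ as $y\to\infty$. Put $\psi=\chi|S$ and $\eta=\psi|T^2S$. Assume that $\psi|P(T)=2\kappa\chi$. Assume also that, for some $\sigma\ge0$, both $\psi$ and $\eta$ are $O(y^Ce^{2\pi\sigma y})$ as $y\to\infty$ in vertical strips. Then

$$g=P(e^{2\pi it})\int_0^{i\infty}\psi(z)\,e_z\,dz,\qquad t>\sigma, \tag{10}$$

extends to a radial Schwartz function that is analytic for $t>0$. Its transform vanishes at every integer $t>\sigma$.

*Proof:* All paths approach their real endpoints along hyperbolic geodesics. The integrands decay exponentially there, so the choice of paths is immaterial. By Cauchy's theorem, for any $z_0$ in the upper half-plane,

$$g=\sum_jc_j\int_j^{z_0}\psi(z-j)\,e_z\,dz+2\kappa\int_{z_0}^{i\infty}\chi\,e_z\,dz.$$

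Along these paths, each Schwartz seminorm of $e_z$ grows at most polynomially in $y+1/y$. The integrals therefore converge in the Schwartz space and give the extension.

Apply (8), substitute $z\mapsto-1/z$, and move the common endpoint to $i\infty$. For $t>\sigma$, we obtain

$$(-1)^{w/2}\hat g=\sum_{j\ne0}c_j\int_{-1/j}^{i\infty}(\psi|T^{-j}S)\,e_z\,dz-2\kappa\int_0^{i\infty}\psi\,e_z\,dz.$$

The group relation $ST^{-1}S=TST$ and the equation $\chi|T=-\chi$ imply

$$\psi|T^{\mp1}S=-\psi|T^{\pm1},\qquad\psi|T^{-2}S=-\eta|T.$$

The right side therefore equals

$$(1-e^{-2\pi it})\int_{1/2}^{i\infty}\eta\,e_z\,dz-4\kappa\sin^2(\pi t)\int_0^{i\infty}\psi\,e_z\,dz,$$

which vanishes at the integers $t>\sigma$. ∎

Let $\sigma_j(m)$ denote the sum of the $j$th powers of the divisors of $m$.

**Theorem 10:** The lattice $E_8$ and the Leech lattice have cardinal RBFs of order four. For $E_8$, one such RBF is the positive definite function given by

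$$\hat\varphi(\xi)=\frac{512}{\pi^3}\sin^4\!\Bigl(\frac{\pi|\xi|^2}2\Bigr)\sum_{m\ge1,\ m\text{ odd}}\sigma_{-3}(m)\int_0^\infty y^2e^{-\pi m/y-\pi|\xi|^2y}\,dy,\qquad\xi\ne0. \tag{11}$$

The lattice $D_4$ has a cardinal RBF of order two.

*Proof:* For $w=2,4$, define

$$\chi_w=\sum_{m\ge1,\ m\text{ odd}}\sigma_{1-w}(m)e^{\pi imz},\qquad f_w=(\pi i)^{1-w}\chi_w^{(w-1)}.$$

Jacobi's formulas for sums of four and eight squares give

$$f_2=\theta_2^4/16,\qquad f_4=(\theta_3^8-\theta_4^8)/32,$$

where $\theta_2,\theta_3,\theta_4$ are the theta constants, with $\theta_3=\sum_je^{\pi ij^2z}$. Their transformation laws and the identity $\theta_3^4=\theta_2^4+\theta_4^4$ yield

$$z^{-2}f_2(-1/z)=\frac{f_2}2-\frac{\theta_3^4+\theta_4^4}{32},\qquad z^{-4}f_4(-1/z)=\frac{f_4}2+\frac{\theta_3^8+\theta_4^8-2\theta_2^8}{64}. \tag{12}$$

The last terms have period one, with constant terms $-1/16$ and $1/32$, respectively.

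Put $\psi_w=z^{w-2}\chi_w(-1/z)$. Differentiation gives $\psi_w^{(w-1)}=z^{-w}\chi_w^{(w-1)}(-1/z)$, which is Bol's identity. Integrating (12), we get

$$\psi_w=\tfrac12\chi_w+p_w+r_w. \tag{13}$$

Here $r_w$ has period one and is $O(e^{-2\pi y})$, and $p_w$ is a polynomial of degree exactly $w-1$. The leading coefficient of $p_4$ is $c=(\pi i)^3/192$. Also $|\chi_w|\le C(1+1/y)^2$ on the half-plane, so the growth conditions of Lemma 9 hold with $\sigma=0$.

*The lattice $E_8$.* Take $w=4$ and $\kappa=4$, so that $P(T)=T^{-2}(T-1)^4$. By (13), $\psi_4|P(T)=8\chi_4$, and Lemma 9 applies. The factor $P(e^{2\pi it})=16\sin^4\pi t$ gives $g$ fourfold zeros at all positive integers, and $\hat g$ vanishes there.

Letting $t\to0$ in (10) gives $g(0)=6c\ne0$. Poisson summation over $E_8$ gives $\hat g(0)=g(0)$. Thus $\varphi=\hat g/g(0)$ is cardinal and has order four. Substituting $z=iy$ in (10) gives (11).

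*The Leech lattice.* Take $w=12$, $\kappa=4$ and

$$\chi=(E_4\chi_4-f_2)/\Delta.$$

Here $E_4$ is the normalized Eisenstein series of weight 4 and $\Delta$ is the normalized cusp form of weight 12. The terms $e^{\pi iz}$ in the numerator cancel, so $\chi=O(e^{-\pi y})$. Clearly $\chi|T=-\chi$.

By (12) and (13), $\psi-\chi/2$ is a cubic polynomial in $z$ with coefficients of period one. Hence $\psi|P(T)=8\chi$. The numerator of $\chi$ is bounded by a power of $1+1/y$ and $\Delta$ is modular, so Lemma 9 applies with $\sigma=1$. This covers all nonzero vectors of the Leech lattice, since they have $t\ge2$.

To evaluate $g(0)$, continue (10) analytically term by term. The coefficient of $z^3$ in $\psi$ is

$$cE_4/\Delta=c\,(e^{-2\pi iz}+264+\cdots).$$

Only the term $264cz^3$ produces a fourth-order pole at $t=0$, so $g(0)=6\cdot264c\ne0$. By Poisson summation, the real part of $\hat g/g(0)$ is the required function.

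*The lattice $D_4$.* Take $w=2$ and $\kappa=0$. By (13), $P(T)=T^2-2+T^{-2}$ annihilates $\psi_2$. The factor $-4\sin^2(2\pi t)$ gives $g$ double zeros at all positive points of $\frac12\mathbb Z$, a set containing $Q(D_4^*)$. The transform $\hat g$ vanishes on $D_4\setminus\{0\}$. The linear term of $p_2$ gives $g(0)\ne0$, and we normalize by Poisson summation as before. ∎

### C. Algorithm and Complexity

The training procedure for Theorems 8 and 10 has three steps.

1. Choose a Gram matrix $B$ of the lattice and use the Mahalanobis matrix $H^{-1}BH^{-1}$.
2. Give every neuron the cardinal function $\varphi$.
3. Set each output weight equal to the measured value at its node.

Interpolation is then exact on every finite grid. This covers every dimension except $n=12,20,28,\dots$.

For the sparse networks of Theorems 6 and 7, one step of (2) on $N$ nodes costs $O(N)$. The weights are obtained with relative Euclidean error $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations. The constant depends on the RBF and the lattice.

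### D. Discussion

Table I collects the results. The upper bounds for $D_n$ follow from Proposition 3. By the theorems on four squares and three triangular numbers, the densities are $(d,d^*)=(1,2)$ for $D_4$, and $(1,3)$ for $n\ge5$ with $4\nmid n$.

**TABLE I. Orders of Sparse Stable Networks**

| Lattice | Highest order | Order obtained without training |
|---|---|---|
| $\mathbb Z^2$ (similar to $D_2$) | unbounded | 1 |
| $\mathbb Z^3$ | 1 | 1 (Ramanujan's function) |
| $D_4$ | 2 | 2 |
| $D_n$, $n\ge5$, $4\nmid n$ | 1 | 1 |
| $E_8$, Leech | 4 | 4 |
| Other even unimodular | 3 or 4 | 2 |
| $n\ge5$, irrational or level above 16 | no convergence | none |

The barrier concerns exact sparsity and one radial function scaled with the step. It does not apply to matrices that are only approximately sparse, to widths that vary from node to node, or to tensor products of B-splines. The RBFs constructed here are not compactly supported, so evaluation between the nodes involves a rapidly convergent sum. Proposition 4 gives no explicit bound on the number of nonzero entries per row, and no numerical experiments are reported.

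## V. Conclusion

For sparse stable RBF networks on equally spaced nodes, the attainable order is governed by the arithmetic of the Mahalanobis norm. In dimension five and higher, convergence requires one of finitely many lattices. Order three is possible exactly on the even unimodular lattices, and order five is impossible. Order four is attained on $E_8$ and the Leech lattice with no training at all. On the square grid there is no barrier.

Several cases are not settled here. These are order four on the other even unimodular lattices, general lattices in dimensions three and four, cardinal RBFs of high order on the square grid, and convergent cardinal RBFs for $n=12,20,28,\dots$.
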